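# How Many Experiments Does Sequential Persuasion Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sender with few feasible experiments can recover part of the value of Bayesian persuasion by running them in sequence. We ask how many experiments are needed to recover almost all of it. A *kit* is a finite set of signaling schemes with public outcomes, each of which can be run at any belief and repeated. It is *$\epsilon$-universal* if, for every prior and every 1-Lipschitz utility of the posterior, the sender can come within $\epsilon$ of the unrestricted optimum. For each fixed number $d\ge3$ of states, we determine up to constant factors the least size of such a kit, counted in signals. It is $\epsilon^{-1/2}$ for $d=3$, $\epsilon^{-1}\log^{3/2}(1/\epsilon)$ for $d=4$, and $\epsilon^{-(d-3)}$ for $d\ge5$. Binary schemes and $O(\log^3(1/\epsilon))$ steps attain these bounds. When the number $n$ of steps is fixed, the number of schemes needed is polynomial in $1/\epsilon$, with an exponent of order $d^{1+1/n}$.

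## 1 Introduction

In Bayesian persuasion [7], the sender may choose any experiment, and her optimal utility is the concave closure $\hat v$ of her utility $v$ over posteriors. Ni, Shen and Tang [13] restrict her to a given feasible set and let her run feasible experiments one after another. They characterize the resulting value $v_\infty$ and study when $\hat v$ can be attained.

Often the feasible set is itself chosen in advance. A laboratory buys its instruments, and a regulator approves its trial designs, before knowing the cases in which they will be used. Repeating an existing test may then be much easier than adding a new one. This suggests two questions:

- How large must a kit of tests be if it is to lose at most $\epsilon$ for every prior and every 1-Lipschitz $v$?
- How does the answer depend on the number of steps allowed?

With $d$ states and one step, a covering argument gives $\Theta(\epsilon^{-d(d-1)})$ tests. With many steps, one might expect $\epsilon^{-(d-2)}$, namely one weak test for each direction in which the belief may have to move. The true answer is smaller, and it has three regimes.

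| Number of states | Least size of an $\epsilon$-universal kit |
|---|---|
| $d=3$ | $\Theta(\epsilon^{-1/2})$ |
| $d=4$ | $\Theta(\epsilon^{-1}\log^{3/2}(1/\epsilon))$ |
| $d\ge5$ | $\Theta(\epsilon^{-(d-3)})$ |

Size means the total number of signals, and the constants depend on $d$. Theorem 1 gives the upper bounds using binary tests. Theorems 2 and 3 give the lower bounds. For $d\ne4$, the lower bound holds for the number of tests, however many signals each has. For $d=4$, our proof of the logarithmic factor counts signals. For the number of tests with unboundedly many signals, we prove only $\Omega(\epsilon^{-1})$.

The saving arises because the direction in which a fixed test moves the belief changes with the belief. A sender who wants to spread the belief along a line can first move a short way along it, to a point where one of her tests has the right direction. The short move is arranged in the same way at a smaller scale. Moves of length $s$ then require roughly
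$$
(s/\epsilon)^{d-3}\min\{1/s,\ s/\epsilon\}
$$
tests. The dominant scale is $s=\sqrt\epsilon$ for $d=3$ and $s=1$ for $d\ge5$. For $d=4$, all scales in between contribute equally.

Theorem 4 addresses the second question. For a fixed number $n$ of steps, it shows that the exponent of $1/\epsilon$ lies between $d^{1+1/n}/24$ and $d^{1+1/n}$.

## 2 Related works

The model is that of Ni, Shen and Tang [13], and Theorem 2 uses their characterization of $v_\infty$. Ball and Espín-Sánchez [1] study one-step persuasion with a restricted set of experiments. Su, Subramanian and Schoenebeck [15] study sequential trials in which some experiments are prescribed. These works take the restriction as given. To our knowledge, the size of a nearly lossless feasible set for sequential persuasion has not been studied.

With two states, distributions of posteriors can be generated by stopping a single diffusion, as shown by Morris and Strack [11]. Li and Liu [9] reproduce experiments on any finite state space by sampling one source. They report only a function of the sample, whereas our receiver sees every outcome. Song [14] studies finite menus of experiments installed before an estimation task is known. There, more information is never harmful, whereas our sender must also avoid revealing too much.

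Replacing a binary signal by a random walk of weak signals is an idea from information complexity, due to Braverman, Garg, Pankratov and Weinstein [2]; see also [3, 6]. Shortening the steps near the endpoints recalls Muller's walk on spheres [12]. Our addition is to place the long steps on sparse grids, so that different walks share their tests.

Envelopes taken along finitely many fixed directions are studied in discrete geometry [10] and numerical analysis [8]. In our problem the directions vary with the belief. Our lower bounds compare two martingales through their increments, in the spirit of Burkholder [4].

## 3 Preliminary

The state space is $\Omega=[d]=\{1,\dots,d\}$ with $d\ge3$. We write $|\cdot|$ for the Euclidean norm, $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. The positive constants $c,C$ may change between occurrences. They depend only on $d$, and also on $n$ in Theorem 4. Throughout, $\epsilon>0$ is sufficiently small.

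### 3.1 Tests and kits

A *test*, or signaling scheme, is a finite list $T$ of vectors in $[0,1]^d$ with sum $\mathbf 1$. Each $t\in T$ is a *signal*, and $t_\omega$ is its probability in state $\omega$. At belief $p$, the signal $t$ has probability $\langle p,t\rangle$. When this is positive, the posterior is
$$
p^t=\frac{p\odot t}{\langle p,t\rangle}.
$$
A binary test $(q,\mathbf 1-q)$ is specified by its first signal $q$.

A *kit* $K$ is a finite set of tests. Its *size* is the total number of their signals. It defines a feasible set in the sense of [13], consisting of the trivial experiments and the distributions of posteriors generated by a test of $K$ at any belief.

### 3.2 Sequential persuasions and utilities

A *protocol* is a finite tree with a test at each internal node and a child for each signal. Runs are independent given the state, and all outcomes are public. For a prior $\mu$ and a utility $v:\Delta(\Omega)\to\mathbb R$, its payoff is the expectation of $v$ at the final posterior.

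Let $v_n(\mu)$ be the best payoff of a protocol of depth at most $n$ using $K$. Backward induction gives $v_0=v$ and
$$
v_{n+1}(p)=\max\Big\{v_n(p),\ \max_{T\in K}\sum_{t\in T}\langle p,t\rangle v_n(p^t)\Big\}.
$$
Put $v_\infty=\lim_n v_n$. By Lemmas 2 and 3 of [13], these are the value functions of that paper, after adding a constant to make $v$ positive. Theorem 1 of [13] states that $v_\infty$ is the least function $g\ge v$ satisfying
$$
g(p)\ge\sum_{t\in T}\langle p,t\rangle g(p^t)\qquad\text{for all }p\in\Delta(\Omega),\ T\in K.\tag{1}
$$
The unrestricted optimum is the concave closure $\hat v(\mu)$. For continuous $v$, it is attained by a test with at most $d$ signals [7].

**Definition 1.** A kit is *$\epsilon$-universal* if $v_\infty(\mu)\ge\hat v(\mu)-\epsilon$ for every prior $\mu$ and every $v$ that is 1-Lipschitz in the $\ell_1$ norm. It is *$\epsilon$-universal in $n$ steps* if this holds with $v_n$ in place of $v_\infty$.

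**Lemma 1.** *Suppose two protocols have the same tree, with leaf distributions $P_\omega$ and $P'_\omega$ in state $\omega$. For any prior and any 1-Lipschitz $v$, their payoffs differ by at most $3\max_\omega\|P_\omega-P'_\omega\|_1$.*

The lemmas are proved in the appendix.

### 3.3 Discussion

Every Lipschitz $v$ arises from a sender–receiver game with a compact action set. Let the receiver report a belief $a$ under the quadratic scoring rule, and pay the sender $v(a)$.

Some continuity is necessary. From a given interior prior, a finite kit reaches only countably many beliefs. If $v$ is the indicator of an unreachable belief close to the prior, then $v_\infty(\mu)=0$ while $\hat v(\mu)$ is close to 1.

Public outcomes also matter. A sender who can commit to garbling the outcome needs only the fully revealing test.

## 4 Construction of small universal kits

We replace each binary test by a walk, and then round the steps of all such walks to a small set of tests.

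### 4.1 Replacing a binary test by a walk

Let $\sigma(z)=1/(1+e^{-z})$, applied coordinatewise, with $\sigma(-\infty)=0$ and $\sigma(\infty)=1$. Put $J=\lceil2\log_2(1/\epsilon)\rceil$ and $\mathbb G=2^{-J}\mathbb Z$.

**Definition 2.** Let $a<0<b$ lie in $\mathbb G\cap[-J,J]$. Let $\xi$ be a vector with one coordinate $-\infty$, one coordinate $+\infty$, and $d-2$ coordinates in $\mathbb G$. The *dyadic test* with these parameters has first signal
$$
q_\omega=q_-+(q_+-q_-)\sigma(\xi_\omega),\qquad q_-=\frac{1-e^a}{e^b-e^a},\quad q_+=e^bq_-.\tag{2}
$$

Note that $1-q_+=e^a(1-q_-)$.

**Lemma 2.** *Every binary test is within $C\epsilon$ of a dyadic test in every coordinate.*

The *walk* of a dyadic test keeps a counter $y$, which starts at 0 and stops at $a$ or $b$. A step of length $s$ runs the binary test with first signal
$$
t_\omega=\tfrac12+\tanh(s/2)\big(\sigma(\xi_\omega+y)-\tfrac12\big).\tag{3}
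$$
The counter moves to $y+s$ on the first signal and to $y-s$ on the second.

Step lengths are chosen in *phases*. A phase starts at an integer $y_0\in(a,b)$ and lasts until the counter reaches an endpoint of $I=[y_0-1,y_0+1]\cap[a,b]$. Its *reference state* $r$ minimizes $|\xi_r+y_0|$. At position $y$, the step length is the largest $s\in\{1,\frac12,\dots,2^{-J}\}$ such that
$$
\xi_r+y\in s\mathbb Z\qquad\text{and}\qquad y\pm s\in I.
$$
The length $2^{-J}$ always qualifies. Unless the phase ends at $a$ or $b$, the next phase starts where it ends.

**Lemma 3.** *The walk has the following properties.*

1. *It stops almost surely. From any belief, the posteriors on stopping at $b$ and at $a$, and their probabilities, are those of the signals $q$ and $\mathbf 1-q$.*
2. *In every state, for each $j$ and $y_0$, the expected total number of steps of length $2^{-j}$ in phases starting at $y_0$ is at most $C$.*
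3. *In every state, it takes more than $CJ^3$ steps with probability at most $\epsilon$.*

### 4.2 Rounding the steps

Let $\Sigma_j$ be the set of $\zeta\in[-\infty,\infty]^d$ that have a coordinate $-\infty$, a coordinate $+\infty$, and a coordinate $r$ with
$$
\zeta_r\in2^{-j}\mathbb Z,\qquad|\zeta_r|\le2+\min_\omega|\zeta_\omega|.
$$
At every step of length $2^{-j}$, the vector $\xi+y\mathbf 1$ belongs to $\Sigma_j$.

For real $M>0$, define $R_M(z)=(\lfloor M\sqrt z\rfloor/M)^2$ for $0\le z\le\frac12$, and $R_M(z)=1-R_M(1-z)$ for $\frac12<z\le1$. Then $|R_M(z)-z|\le2\sqrt{\min\{z,1-z\}}/M$, and hence
$$
|R_M(\sigma(z))-\sigma(z)|\le2e^{-|z|/2}/M.\tag{4}
$$

**Lemma 4.** *The number of distinct vectors $R_M(\sigma(\zeta))$ with $\zeta\in\Sigma_j$ is at most*
$$
C\big(1+\min\{M,\,2^{3j/4}M^{1/4}\}\big)\ \text{ if }d=3,\qquad C\big(1+2^jM^{d-3}\big)\ \text{ if }d\ge4.
$$

**Theorem 1.** *For each fixed $d\ge3$, there is a kit of binary tests that is $\epsilon$-universal in $O(\log^3(1/\epsilon))$ steps and has size*
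$$
O(\epsilon^{-1/2})\ \ (d=3),\qquad O\big(\epsilon^{-1}\log^{3/2}(1/\epsilon)\big)\ \ (d=4),\qquad O(\epsilon^{-(d-3)})\ \ (d\ge5).
$$

*Proof.* For $0\le j\le J$, put $z_j=2^j\sqrt\epsilon$ and
$$
\delta_j=\begin{cases}\epsilon\min\{z_j,1/z_j\}^{1/2}&d=3,\\ \epsilon/\sqrt{J+1}&d=4,\\ \epsilon\,2^{-j/4}&d\ge5,\end{cases}\qquad M_j=\frac{2^{-j}}{\delta_j}.
$$
In each case $\sum_j\delta_j^2\le C\epsilon^2$. The kit consists of the binary tests with first signal
$$
t_\omega=\tfrac12+\tanh(2^{-j-1})\big(R_{M_j}(\sigma(\zeta_\omega))-\tfrac12\big),\qquad0\le j\le J,\ \zeta\in\Sigma_j.
$$
By Lemma 4, level $j$ contributes at most $C(1+n_j)$ tests, where
$$
n_j=\begin{cases}\epsilon^{-1/2}\min\{z_j^{3/8},z_j^{-1/2}\}&d=3,\\ \epsilon^{-1}\sqrt{J+1}&d=4,\\ \epsilon^{-(d-3)}2^{-j/2}&d\ge5.\end{cases}
$$
Summing over $j$ gives the stated size.

Fix $\mu$, a 1-Lipschitz $v$, and an optimal test $(q^1,\dots,q^m)$ with $m\le d$. For $i=1,\dots,m-1$, run the binary test with first signal $q^i/(q^i+\dots+q^m)$, and stop as soon as a first signal occurs. Division is coordinatewise, with $0/0=0$. This protocol has payoff $\hat v(\mu)$.

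Replace these binary tests by dyadic tests. By Lemmas 1 and 2, the loss is at most $C\epsilon$. Next replace each dyadic test by its walk, and stop the whole protocol if a walk exceeds $CJ^3$ steps. By Lemma 3, the further loss is at most $C\epsilon$. Let $P_\omega$ be the leaf distribution of the resulting protocol.

Finally, replace every step (3) by its rounded version in the kit, keeping the rules for the counter unchanged. Let $P'_\omega$ be the new leaf distribution. By (4), rounding changes the signal probability of a step of length $2^{-j}$ by at most $\delta_je^{-|\xi_\omega+y|/2}$. All these probabilities lie in $[\frac14,\frac34]$. The Kullback–Leibler divergence of such a step, in a phase starting at $y_0$, is therefore at most $C\delta_j^2e^{-|\xi_\omega+y_0|}$.

By Lemma 3(2), the expected sum of these divergences over one walk is at most
$$
C\sum_j\delta_j^2\sum_{y_0\in\mathbb Z}e^{-|\xi_\omega+y_0|}\le C\epsilon^2.
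$$
There are at most $d-1$ walks. The chain rule and Pinsker's inequality [5] give
$$
\|P_\omega-P'_\omega\|_1\le\sqrt{2\,\mathrm{KL}(P_\omega\|P'_\omega)}\le C\epsilon.
$$
By Lemma 1, the total loss is at most $C\epsilon$. Running the construction with $\epsilon/C$ in place of $\epsilon$ completes the proof. ∎

## 5 Lower bounds for universal kits

In this section $\mu$ is the uniform prior. We show that a small kit cannot keep the belief close to a random line through $\mu$ while spreading it along that line.

### 5.1 Alignment of a signal with a line

Let $e$ be a unit vector in $H=\{z:\sum_\omega z_\omega=0\}$. Write beliefs as $p=\mu+Xe+Y$, with $X\in\mathbb R$ and $Y\in H$ orthogonal to $e$. Let $\mathcal B$ be the set of beliefs with $|p-\mu|\le1/(2d)$.

Signals proportional to $\mathbf 1$ do not move the belief, and we ignore them. For any other signal $t$ and any $p\in\mathcal B$, define
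$$
\lambda_t=\langle\mu,t\rangle,\qquad\ell_t=\frac{|t-\lambda_t\mathbf 1|}{\lambda_t},\qquad\theta_t(p)=\min_\pm\left|\frac{p^t-p}{|p^t-p|}\pm e\right|.
$$
These measure the probability of the signal, the length of its jump, and its misalignment with $e$.

**Lemma 5.** *There is a constant $C_0\ge2d$ such that, with $s_*=1/(2C_0)$, every such signal has the following properties.*

1. *On $\mathcal B$, we have $\lambda_t/2\le\langle p,t\rangle\le2\lambda_t$ and $\ell_t/C_0\le|p^t-p|\le C_0\ell_t$, and $\theta_t$ is $C_0$-Lipschitz.*
2. *For uniformly random $e$, every interval $I\subseteq[-s_*,s_*]$ and every $\rho>0$,*
$$
\Pr\big[\theta_t(\mu+Xe)\le\rho\text{ for some }X\in I\big]\le C\rho^{d-3}(\rho+|I|).\tag{5}
$$

The component of $p^t-p$ orthogonal to $e$ has length at least $\theta_t(p)|p^t-p|/\sqrt2$. Thus the increments caused by $t$ at $p\in\mathcal B$ satisfy
$$
|\Delta X|\le C_0\ell_t,\qquad|\Delta Y|\ge c\,\theta_t(p)\,\ell_t.\tag{6}
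$$

We also use $\psi(z)=\min\{z,z^2\}$ for $z\ge0$, and the convex function $\Phi(y)=\sqrt{1+|y|^2}-1$. Note that $\psi(az)\le a^2\psi(z)$ for $a\ge1$. Write $\operatorname{Rem}_f(y,h)=f(y+h)-f(y)-\langle\nabla f(y),h\rangle$. For any fixed $f$ with bounded Lipschitz gradient, including $\Phi$,
$$
|\operatorname{Rem}_f(y,h)|\le C\psi(|h|).\tag{7}
$$
Conversely,
$$
\operatorname{Rem}_\Phi(y,h)\ge c\,\psi(|h|)\qquad\text{for }|y|\le1.\tag{8}
$$
For $|h|\le1$, this follows from the strong convexity of $\Phi$ on the ball of radius 2. For larger $h$, it follows by convexity along the ray.

### 5.2 A utility for which a small kit is useless

**Theorem 2.** *For each fixed $d\ge3$, every $\epsilon$-universal kit contains at least*
$$
c\max\{\epsilon^{-(d-3)},\ \epsilon^{-(d-2)/2}\}
$$
*tests, however many signals each test has.*

*Proof.* Let the kit have $N$ tests. Take $0<\eta\le s\le s_*$ and put $\rho=\eta/s$. Call a signal *aligned* if $\theta_t(\mu+Xe)\le2\rho$ for some $|X|\le s$. Give each signal the weight $\lambda_t\psi(\ell_t/s)$, which does not depend on $e$.

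By (5) and Markov's inequality, the aligned signals carry more than half the weight of a given test with probability at most $C\rho^{d-3}(\rho+s)$. Suppose that
$$
N\rho^{d-3}(\rho+s)<c_1\tag{9}
$$
for a sufficiently small constant $c_1$. Then we can fix $e$ so that unaligned signals carry at least half the weight of every test.

Consider the box $Q=\{|X|\le s,\ |Y|\le\eta\}\subseteq\mathcal B$. On $Q$, an unaligned signal has $\theta_t(p)\ge2\rho-C_0\eta\ge\rho$, so $|\Delta Y|/\eta\ge c\ell_t/s$ by (6). For every test run at a belief in $Q$, it follows that
$$
\mathbb E\,\psi\Big(\frac{|\Delta X|}s\Big)\le C\sum_t\lambda_t\psi\Big(\frac{\ell_t}s\Big)\le C\sum_{t\text{ unaligned}}\lambda_t\psi\Big(\frac{\ell_t}s\Big)\le C\,\mathbb E\,\psi\Big(\frac{|\Delta Y|}\eta\Big).\tag{10}
$$

Let $\beta(z)=\max\{0,1-|z|^2\}^2$, and for $0<\kappa\le1$ define
$$
g(p)=-\Phi(Y/\eta)-\kappa\,\beta(X/s,\,Y/\eta).
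$$
We check (1). Beliefs form a martingale, so first-order terms have mean zero. For $p\in Q$, inequalities (7), (8) and (10) give
$$
\mathbb E\,g(p^t)-g(p)\le(-c+C\kappa)\,\mathbb E\,\psi(|\Delta Y|/\eta).
$$
This is nonpositive for a suitable $\kappa$ depending only on $d$. For $p\notin Q$, the term with $\beta$ vanishes at $p$. Then (1) follows from $\beta\ge0$ and the convexity of $\Phi$.

The utility $v=\eta g/3$ is 1-Lipschitz in the Euclidean norm, and hence in $\ell_1$. It satisfies (1), so $v_\infty(\mu)=v(\mu)=-\kappa\eta/3$. On the other hand, $v(\mu\pm se)=0$, so $\hat v(\mu)\ge0$.

Take $\eta=4\epsilon/\kappa$. Universality then forces (9) to fail for every $s\in[\eta,s_*]$. The choices $s=s_*$ and $s=\sqrt\eta$ give the two bounds. ∎

### 5.3 Four states

Theorem 2 matches Theorem 1 unless $d=4$. In that case we must add up the cost of passing through many scales.

**Theorem 3.** *For $d=4$, every $\epsilon$-universal kit has at least $c\,\epsilon^{-1}\log^{3/2}(1/\epsilon)$ signals in total.*

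*Proof.* Let $S$ be the size of the kit and $\Lambda=\log(1/\epsilon)$. We may assume $S\le\Lambda^{3/2}/\epsilon$. Set
$$
\rho=\epsilon^{3/5},\qquad s_0=\epsilon^{1/20},\qquad s_1=\epsilon^{1/40},\qquad\eta=A_1\epsilon,\qquad\delta=A_2\epsilon/\sqrt\Lambda.
$$
The constants $A_1$ and $A_2$ are chosen below, in that order, and constants denoted $C$ do not depend on them. All $o(1)$ terms are uniform in the kit.

**Step 1: a potential.** For $|X|\le s_1$, write $\theta_t(X)=\theta_t(\mu+Xe)$ and $\bar X=\max\{|X|,s_0\}$. Let $Z$ be the set of such $X$ at which some signal has $\theta_t(X)\le\rho$. Call a pair $(t,X)$ *cheap* if
$$
\ell_t>\rho\qquad\text{and}\qquad\theta_t(X)\le\delta/\sqrt{\ell_t\bar X}.
$$
Define
$$
\mathcal C=[0,s_0]\ \cup\bigcup_{X\in Z}\big[|X|,|X|+C_0\rho\big]\ \cup\bigcup_{(t,X)\text{ cheap}}\big[|X|,|X|+C_0\ell_t\big],
$$
and put
$$
\chi(u)=\min\Big\{1,\frac{\operatorname{dist}(u,\mathcal C)}\rho\Big\},\qquad\varphi(X)=\int_0^{|X|}\chi(u)\,\frac{du}u.
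$$
Thus $\varphi$ counts the scales passed outside $\mathcal C$. It satisfies $|\varphi'|\le1/s_0$, and $\varphi'$ is $2/(\rho s_0)$-Lipschitz and vanishes on $Z$.

**Step 2: choosing the line.** Fix $u\in[2s_0,s_1]$ and let $e$ be random. If $\chi(u)<1$, then $u$ is within $\rho$ of an interval of the second or third kind in $\mathcal C$. By (5), the second kind has probability at most $CS\rho^2$.

For the third kind, fix a signal with $\ell=\ell_t>\rho$. There must be a cheap pair $(t,X)$ with $u-2C_0\ell\le|X|\le u+\rho$.

- If $u\ge4C_0\ell$, then $\bar X\ge u/2$, and $X$ lies in one of two intervals of length at most $3C_0\ell$. By (5), the probability is at most $C\delta^2/(\ell u)+C\delta\sqrt{\ell/u}$.
- If $u<4C_0\ell$, divide the range $|X|\le2u$ into pieces $s\le\bar X\le2s$, where $s=2^is_0\le2u$ and $i\ge0$. Each piece contributes at most $C\delta^2/(\ell s)+C\delta\sqrt{s/\ell}$.

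In both cases, the probability for this signal is at most
$$
\frac{C\delta^2}{\rho s_0}+C\delta\min\Big\{\frac u\ell,\frac\ell u\Big\}^{1/2}.
$$
Summing over signals and integrating gives
$$
\mathbb E\int_{2s_0}^{s_1}(1-\chi(u))\frac{du}u\le CS\delta+CS\Lambda\Big(\rho^2+\frac{\delta^2}{\rho s_0}\Big)=CS\delta+o(1).
$$

Also by (5), the probability that some signal has $\theta_t(X)\le2C_0\eta$ at some $|X|\le s_1$ is at most $CS\eta(\eta+s_1)=o(1)$. By Markov's inequality, we can fix $e$ for which this does not happen and
$$
\varphi(s_1)\ge\Lambda/40-CS\delta-1.\tag{11}
$$
By the Lipschitz bound in Lemma 5, we then have $\theta_t(p)\ge\theta_t(X)/2$ throughout the tube $\{|X|<s_1,\ |Y|\le\eta\}$.

**Step 3: one step in the tube.** We claim that every signal observed at a belief in the tube satisfies
$$
\Delta\varphi\le\varphi'(X)\Delta X+C|\Delta Y|^2/\delta^2.\tag{12}
$$
If $X\notin Z$, then (6) gives $|\Delta X|\le C|\Delta Y|/\rho$. The Taylor remainder of $\varphi$ is therefore at most $C|\Delta Y|^2/(\rho^3s_0)$. This proves (12), because $\rho^3s_0\ge\delta^2$.

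Now suppose $X\in Z$, so that $\varphi'(X)=0$. If $\ell_t\le\rho$ or $(t,X)$ is cheap, any increase of $|X|$ stays within an interval of $\mathcal C$, and $\Delta\varphi\le0$. Otherwise,
$$
\Delta\varphi\le\frac{C_0\ell_t}{\bar X}\le\frac{C_0\ell_t^2\,\theta_t(X)^2}{\delta^2}\le\frac{C|\Delta Y|^2}{\delta^2}.
$$
This proves the claim. The same two cases, $X\notin Z$ and $X\in Z$, also give
$$
|\varphi'(X)\Delta X|\le C|\Delta Y|/(\rho s_0).\tag{13}
$$

**Step 4: summing along a protocol.** Take $v(p)=-\operatorname{dist}(p,\{\mu\pm s_*e\})$, for which $\hat v(\mu)=0$. Some protocol of finite depth $n$ has payoff at least $-2\epsilon$. Let $(X_i,Y_i)_{i\le n}$ be its belief martingale, held constant after stopping. Then $\mathbb E|Y_n|\le2\epsilon$ and $\Pr[|X_n|<s_1]=o(1)$.

Let $\tau$ be the first exit time from the tube, or $n$ if there is no exit. Put $W=\sum_{i<\tau}\psi(|\Delta Y_i|/\eta)$. Convexity of $\Phi$ and (8) give the first bound below, and Doob's inequality gives the second:
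$$
\mathbb EW\le C\,\mathbb E\,\Phi(Y_n/\eta)\le C/A_1,\qquad\Pr\big[\max_i|Y_i|>\eta\big]\le2/A_1.
$$
Choose $A_1$ so large that $\mathbb EW\le1$ and that, with probability at least $3/4$, we have $W<1$, $\max_i|Y_i|\le\eta$ and $|X_n|\ge s_1$. On this event,
$$
|X_\tau|\ge s_1,\qquad\sum_{i<\tau}|\Delta Y_i|^2\le\eta^2.\tag{14}
$$

The sum $G=\sum_{i<\tau}\varphi'(X_i)\Delta X_i$ is the final value of a martingale starting at zero. By (7) and (13), $\mathbb E\,\Phi(\rho s_0G/\eta)\le C\,\mathbb EW\le C$. Hence $\mathbb E|G|\le C\eta/(\rho s_0)=o(1)$.

Some path therefore satisfies both (14) and $G\le1$. Summing (12) along it and using (11), we obtain
$$
\frac\Lambda{40}-CS\delta-1\le\varphi(X_\tau)\le1+\frac{C\eta^2}{\delta^2}=1+\frac{CA_1^2}{A_2^2}\Lambda.
$$
Choose $A_2$ so that $CA_1^2/A_2^2\le1/100$. Then $CS\delta\ge\Lambda/100$, which gives $S\ge c\Lambda^{3/2}/\epsilon$. ∎

## 6 Universal kits with a fixed number of steps

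The number of steps in Theorem 1 grows as $\epsilon$ decreases. We now hold it fixed. Let $N_n(\epsilon)$ be the least number of tests, with any number of signals each, in a kit that is $\epsilon$-universal in $n$ steps.

**Theorem 4.** *For fixed $d\ge3$ and $n\ge1$,*
$$
c\,\epsilon^{-d^{1+1/n}/24}\le N_n(\epsilon)\le C\,\epsilon^{-d(\lceil d^{1/n}\rceil-1)}\le C\,\epsilon^{-d^{1+1/n}}.
$$
*Moreover, $N_1(\epsilon)=\Theta(\epsilon^{-d(d-1)})$.*

The one-step statement is an elementary covering bound, included for comparison. A second step already lowers the exponent from order $d^2$ to order $d^{3/2}$. With $\lceil\log_2d\rceil$ steps, it is at most $d$. We do not determine the exact exponent for fixed $n\ge2$.

## References

[1] I. Ball and J.-A. Espín-Sánchez. Experimental persuasion. Cowles Foundation Discussion Paper 2298, version of 2022.

[2] M. Braverman, A. Garg, D. Pankratov and O. Weinstein. From information to exact communication. *STOC*, 2013.

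[3] M. Braverman and J. Schneider. Information complexity is computable. arXiv:1502.02971.

[4] D. L. Burkholder. Martingale transforms. *Annals of Mathematical Statistics* 37, 1966.

[5] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, second edition. Wiley, 2006.

[6] Y. Filmus, H. Hatami, Y. Li and S. You. Information complexity of the AND function in the two-party, and multiparty settings. arXiv:1703.07833.

[7] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review* 101(6), 2011.

[8] W. Li and R. H. Nochetto. Two-scale methods for convex envelopes. arXiv:1812.11519.

[9] Z. Li and T. Liu. Ranking experiments under sequential sampling. arXiv:2608.19897.

[10] J. Matoušek and P. Plecháč. On functional separately convex hulls. *Discrete & Computational Geometry* 19, 1998.

[11] S. Morris and P. Strack. The Wald problem and the relation of sequential sampling and ex-ante information costs. Working paper, 2019.

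[12] M. E. Muller. Some continuous Monte Carlo methods for the Dirichlet problem. *Annals of Mathematical Statistics* 27, 1956.

[13] B. Ni, W. Shen and P. Tang. Sequential persuasion using limited experiments. arXiv:2303.10619.

[14] X. Song. Pre-disclosure experiment menus: oracle-relative risk and joint sample–menu asymptotics. arXiv:2608.22905.

[15] S.-T. Su, V. G. Subramanian and G. Schoenebeck. Bayesian persuasion in sequential trials. arXiv:2110.09594.

## Appendix A. Proof of Lemma 1

After adding a constant, $|v|\le1$. For nonnegative vectors $z$, put $\tilde v(z)=\|z\|_1v(z/\|z\|_1)$, with $\tilde v(0)=0$. For nonzero $z,z'$,
$$
|\tilde v(z)-\tilde v(z')|\le\big|\|z\|_1-\|z'\|_1\big|+\Big\|\frac{\|z'\|_1}{\|z\|_1}z-z'\Big\|_1\le3\|z-z'\|_1.
$$
The final bound also holds if either vector is zero. The payoff of a protocol is the sum, over its leaves $x$, of $\tilde v\big((\mu_\omega P_\omega(x))_\omega\big)$. Summing the inequality over leaves proves the lemma. ∎

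## Appendix B. Proof of Lemma 2

Write the first signal as $q_\omega=q_-+(q_+-q_-)x_\omega$, where $q_-$ and $q_+$ are its smallest and largest coordinates. We can take $x\in[0,1]^d$ with a coordinate 0 and a coordinate 1. Move the other $d-2$ coordinates of $x$ by at most $\epsilon$ into $\sigma(\mathbb G)$.

Move $q_\pm$ by $O(\epsilon)$ so that $q_-$, $q_+-q_-$ and $1-q_+$ are all at least $\epsilon$. Put
$$
b=\log\frac{q_+}{q_-},\qquad a=\log\frac{1-q_+}{1-q_-}.
$$
Then (2) holds, and $\epsilon\le|a|,b\le\log(1/\epsilon)$. Round $a$ and $b$ away from zero into $\mathbb G$. Each moves by at most $\epsilon^2$ and stays in $[-J,J]$. Differentiating (2) gives
$$
|\partial_a\log q_-|\le1/|a|,\qquad|\partial_b\log q_-|\le1+1/b.
$$
Since $\log q_+=b+\log q_-$, the rounding changes both $q_-$ and $q_+$ by $O(\epsilon)$. ∎

## Appendix C. Proof of Lemma 3

**A hidden bit.** In state $\omega$, draw a bit $B$ with $\Pr[B=1]=x_\omega=\sigma(\xi_\omega)$. Let each step of length $s$ go up with probability $\sigma(s)$ if $B=1$, and with probability $\sigma(-s)$ if $B=0$.

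Since $\sigma(\pm s)=e^{\pm s/2}/(2\cosh(s/2))$, a path from 0 to $y$ is $e^y$ times as likely under $B=1$ as under $B=0$. Given $\omega$ and the path, $B=1$ thus has probability $\sigma(\xi_\omega+y)$, and the next step goes up with probability (3). This construction therefore generates the walk. It suffices to prove the probability bounds given $B$, and by symmetry we take $B=1$.

**One phase.** First use fair coins, starting anywhere inside $I$. Let $D\le1$ be the distance from $y$ to the nearer endpoint of $I$. Let $\gamma$ be the largest allowed length with $\xi_r+y\in\gamma\mathbb Z$. Primes denote values after a step of length $s$. Always $D'\le D+s$ and $\gamma'\ge s$. By maximality of $s$, at least one of the following holds:

- $s=\gamma<1$. Then $\xi_r+y$ is an odd multiple of $s$, so $\gamma'\ge2s$.
- $D<2s$.

Call a position *settled* if $D\le4\gamma$. At an unsettled position the first case holds, so $\gamma$ at least doubles. Each length is thus used at most once before the position becomes settled.

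At a settled position, $s\le D\le4s$. The next position is also settled, because $D'\le5s\le4\gamma'$ in the first case and $D'<3s\le4\gamma'$ in the second.

Fix a length $s$. The function $\sqrt{\min\{D,5s\}}$ is concave in $y$, so it defines a supermartingale with values in $[0,\sqrt{5s}]$. A settled step of length $s$ lowers it in expectation by at least
$$
\sqrt D-\tfrac12\big(\sqrt{D-s}+\sqrt{D+s}\big)\ge c\sqrt s.
$$
Hence the expected number of steps of length $s$ is at most $C$.

The interval $I$ has length at most 2. Under $B=1$, any finite path within the phase is therefore at most $\exp(1)$ times as likely as under fair coins. So the same bound holds under $B=1$. In particular, a phase has expected length $O(J)$ from any position.

**The number of phases.** Under $B=1$, the process $\exp(-y)$ is a nonnegative martingale. From any position, the counter ever falls by one unit with probability at most $\exp(-1)$.

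For another phase to start at $y_0$, the current phase from $y_0$ must either end at $y_0-1$, or end at $y_0+1$ and be followed by a fall of one unit. This has probability at most $2\exp(-1)<1$. The expected number of phases starting at $y_0$ is therefore at most $C$, which proves part 2.

There are $O(J)$ possible values of $y_0$. From any stage, the expected number of remaining steps is thus $O(J^2)$. By Markov's inequality, the walk stops in the next $CJ^2$ steps with conditional probability at least $1/2$. Applying this $J$ times proves part 3, and applying it indefinitely shows that the walk stops almost surely.

**The posteriors.** In state $\omega$, a path ending at $y$ has probability proportional to $1-x_\omega+e^yx_\omega$, with a factor independent of $\omega$. By (2), this vector is proportional to $q$ when $y=b$ and to $\mathbf 1-q$ when $y=a$. These two vectors are linearly independent, and the probabilities of all complete paths sum to $\mathbf 1$. The paths ending at $b$ therefore sum to $q$, and those ending at $a$ sum to $\mathbf 1-q$. This proves part 1. ∎

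## Appendix D. Proof of Lemma 4

Fix the three distinguished coordinates, which can be done in at most $d^3$ ways. Let $k=\lfloor|\zeta_r|\rfloor$ and $m_k=Me^{1-k/2}$. Every coordinate has $|\zeta_\omega|\ge k-2$, so
$$
M\sqrt{\min\{\sigma(\zeta_\omega),1-\sigma(\zeta_\omega)\}}\le m_k.
$$
If $m_k<1$, the rounded vector lies in $\{0,1\}^d$.

Otherwise, each rounded coordinate takes at most $4m_k$ values. Coordinate $r$ also takes at most $2^{j+1}$ values, and the two distinguished infinite coordinates are fixed. The total count is therefore at most
$$
2^d+C\sum_{k\ge0}\min\{2^j,m_k\}\,m_k^{d-3}.
$$
For $d\ge4$, bound the minimum by $2^j$. For $d=3$, bound it once by $m_k$ and once by $2^{3j/4}m_k^{1/4}$. Each resulting series is geometric and gives the stated bound. ∎

## Appendix E. Proof of Lemma 5

On $\mathcal B$, all coordinates of $p$ lie in $[1/(2d),3/(2d)]$. This gives the bounds on $\langle p,t\rangle$. Let $u=(t-\lambda_t\mathbf 1)/|t-\lambda_t\mathbf 1|$, a unit vector in $H$. Then
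$$
p^t-p=\frac{\lambda_t\ell_t}{\langle p,t\rangle}f_u(p),\qquad f_u(p)=p\odot\big(u-\langle p,u\rangle\mathbf 1\big).
$$
The polynomial map $f_u$ and its derivative are bounded on $\mathcal B$, uniformly in $u$. Since $u\perp\mathbf 1$, we also have $|f_u(p)|\ge1/(2d)$. Hence $|p^t-p|$ is comparable to $\ell_t$, and the direction $w_t=f_u/|f_u|$ is $C_0$-Lipschitz for a suitable $C_0$. This proves part 1.

For part 2, fix $|X|\le s_*$ and a sign. If $e$ and $e'$ both satisfy $|w_t(\mu+Xe)\pm e|\le\rho$ with that sign, then
$$
|e-e'|\le2\rho+C_0|X|\,|e-e'|,
$$
so $|e-e'|\le4\rho$. The unit sphere of $H$ has dimension $d-2$, so the probability for a fixed $X$ is at most $C\rho^{d-2}$. Apply this bound, with threshold $(1+C_0)\rho$, at each point of a $\rho$-net of $I$ having at most $1+|I|/\rho$ points. A union bound gives (5). ∎

## Appendix F. Proof of Theorem 4

**Upper bound.** Let $m=\lceil d^{1/n}\rceil$. Place the at most $d$ signals of an optimal test at distinct leaves of an $m$-ary tree of depth $n$. Let $q^u$ be the sum of the signals below node $u$. At $u$, run the test whose signals are $q^{u'}/q^u$ for the children $u'$, defined arbitrarily in states where $q^u$ vanishes. This protocol has payoff $\hat v(\mu)$.

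Round every test to one whose probabilities are multiples of $1/\lceil C/\epsilon\rceil$. There are $O(\epsilon^{-d(m-1)})$ such tests with $m$ signals. For large enough $C$, the loss is at most $\epsilon$ by Lemma 1.

**One step.** Let $\mu$ be uniform. Let $a_1,\dots,a_d$ range over small fixed neighborhoods of the vertices of a regular simplex in $\mathcal B$ centered at $\mu$. Take $v(p)=-\min_j|p-a_j|$, so that $\hat v(\mu)=0$.

Consider a test with payoff at least $-\epsilon$. Its mean posterior is $\mu$, so each $a_j$ is the nearest target with probability at least $c$. If the same test also achieves this payoff for another tuple $(a'_j)$, then for each $j$ some posterior is within $C\epsilon$ of both $a_j$ and $a'_j$. There are $\Omega(\epsilon^{-d(d-1)})$ tuples that are pairwise too far apart for this. Each needs its own test.

**Several steps.** For $3\le d\le7$, the lower bound follows from Theorem 2, because $\max\{d-3,(d-2)/2\}\ge d^2/24$. Assume $d\ge8$, and now put $k=\lfloor d/4\rfloor$ and $m=\lceil k^{1/n}\rceil$. Then $2\le m\le k$ and $(m-1)^n<k$. Write $\operatorname{vol}$ for the volume of the parallelepiped spanned by $m$ vectors.

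*Claim.* Let $\pi_0,\dots,\pi_n$ be a martingale in $\Delta([k])$ on a finite tree. Suppose that all coordinates of $\pi_0$ are at least $1/(2k)$ and that $\pi_n$ is always a vertex. Then, for some $i<n$, the expected volume of $m$ copies of $\pi_{i+1}$, drawn independently given the first $i$ steps, is at least $c$.

To prove this, let $\mathcal P_0$ be the set of vertices of $\Delta([k])$, and let $\mathcal P_{i+1}$ be the space of probability measures on $\mathcal P_i$ with the weak topology. These spaces are compact, and the iterated means $\operatorname{bar}:\mathcal P_i\to\Delta([k])$ are continuous. Define continuous functions by $V_0=0$ and
$$
V_{i+1}(P)=\int\operatorname{vol}(\operatorname{bar}Q_1,\dots,\operatorname{bar}Q_m)\,dP^{\otimes m}+\int V_i\,dP.
$$
If $V_{i+1}(P)=0$, then $V_i$ vanishes on the support of $P$. Moreover, the vectors $\operatorname{bar}Q$ for $Q$ in that support are spanned by at most $m-1$ of them. By induction, $V_i(P)=0$ implies that $\operatorname{bar}P$ has at most $(m-1)^i$ nonzero coordinates.

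Thus $V_n$ has a positive minimum on the compact set where all coordinates of $\operatorname{bar}P$ are at least $1/(2k)$. The martingale defines a point $P$ of this set, and $V_n(P)$ is the sum of its $n$ expected volumes. This proves the claim.

Now fix $k$ linearly independent beliefs in the interior of $\mathcal B$. Apply a uniformly random rotation of $\mathbb R^d$, conditioned to lie in a small fixed neighborhood of the identity, and rescale the vectors to obtain beliefs $a_1,\dots,a_k$. They remain uniformly linearly independent and bounded away from the boundary of $\mathcal B$. Their span $U$ has bounded density with respect to the uniform distribution on $k$-dimensional subspaces.

Take their average as the prior, and let $v(p)=-\min_j|p-a_j|$. Consider a kit of $N$ tests that is $\epsilon$-universal in $n$ steps, and add the trivial test to it. Some protocol of exactly $n$ steps has payoff at least $-\epsilon$. Let $p_i$ be its beliefs. Let $\pi_i$ be the conditional distribution, after $i$ steps, of the index of the target nearest to $p_n$. By Jensen's inequality,
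$$
\mathbb E\Big|p_i-\sum_j\pi_i(j)a_j\Big|\le\epsilon\qquad(0\le i\le n).
$$
In particular, $\pi_0$ is within $C\epsilon$ of uniform, so the claim applies.

The volumes in the claim are at most 1. Combining the claim with the last display and Markov's inequality, we find a node with belief $p\in\mathcal B$ and test $T$ that has the following property:

(∗) With probability at least $c$, the posteriors of $m$ independent signals of $T$, each drawn at $p$, have volume at least $c$ and all lie within $C\epsilon$ of $U$.

On $\mathcal B$, the maps $p\mapsto p^t$ are uniformly Lipschitz, and signal probabilities vary by a factor of at most 4. After changing constants, we may therefore take $p$ in a fixed $\epsilon$-net of $\mathcal B$, which has $O(\epsilon^{-(d-1)})$ points.

Fix $m$ beliefs with volume at least $c$. If they all lie within $C\epsilon$ of $U$, then so does an orthonormal basis of their span, with a larger constant. For uniform $U$, this requires an $m\times(d-k)$ block of a uniformly random orthogonal matrix to have norm $O(\epsilon)$. Since $m\le k$, that block has bounded density near zero. The probability is therefore $O(\epsilon^{m(d-k)})$, and the same bound holds for our distribution of $U$.

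By Fubini's theorem and Markov's inequality, a fixed pair $(p,T)$ satisfies (∗) with probability $O(\epsilon^{m(d-k)})$ over $U$. Some pair satisfies it for every choice of the targets. Hence
$$
N+1\ge c\,\epsilon^{-[m(d-k)-(d-1)]}.
$$
Finally, $m\ge2$ and $d/6\le k\le d/4$ give
$$
m(d-k)-(d-1)\ge\frac{md}4\ge\frac{d^{1+1/n}}{24}.\qquad∎
$$
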